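# A sharp capacity threshold for robust routing with many parallel hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a directed network with bifurcated flows whose traffic demand polytope is cut into $k$ slabs by hyperplanes of one given direction. Each slab has its own routing, all slabs use the same reservation vector, and $k$ is part of the input. We determine, to first order in $1/k$, how much extra capacity a polynomial algorithm needs in order to compete with the best placement of the hyperplanes. If capacities may be exceeded by the factor $1+(\pi/2-1)/k$, a cost within $1+3/\sqrt k$ of the optimum can be reached on every feasible instance. If $\pi/2-1$ is replaced by any smaller constant, it is NP-hard to come within any constant factor of the optimum. The lower bound holds with and without capacity sharing, even for a simplex given by its vertices. We also show that $(\pi/2-1)/k$ is asymptotically the exact worst-case relative increase of reservations caused by giving up one of $k$ hyperplanes.

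## I. INTRODUCTION

When traffic is only known to lie in a polytope, the cheapest routing that serves all its matrices can be computed in polynomial time [2]. Such a routing is easy to operate, but it may reserve more capacity than necessary.

One remedy, proposed by Ben-Ameur [3], is to cut the polytope with a hyperplane and to use one routing on each side. Żotkiewicz and Ben-Ameur [1] studied the case where the direction of the hyperplane is given and both sides use the same reservation vector. They proved that its best position can be found in polynomial time if demands do not share capacity and the polytope is the convex hull of a list of matrices. Their conclusions state that the algorithms extend to many hyperplanes of one direction, but do not analyze the complexity of this extension. Divisions into two parts were studied further in [4]–[6].

A more general approach is finite adaptability, which is NP-hard already for two freely chosen regions [7]. It is polynomial for any number of regions when the uncertainty set is a segment, only right-hand sides are uncertain and the variables are continuous [8]. Convergence rates for polyhedral partitions are given in [9]. Optimizing a general linear program over one parameter of its constraint matrix is NP-hard [10]. To our knowledge, the approximability of placing many parallel hyperplanes has not been determined.

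We show that it is governed by the constant
$$\kappa=\pi/2-1=0.5707\ldots$$
The following results concern directed networks, a given direction, identical reservations and $k$ slabs. They hold both with and without sharing.

1. For feasible instances, a polynomial algorithm exceeds capacities by a factor of at most $1+\kappa/k$ and pays at most $1+3/\sqrt k$ times the optimum (Proposition 4.3).
2. Unless P = NP, no polynomial algorithm combines a capacity factor $1+(\kappa-\varepsilon)/k$ with a constant cost factor when $k$ is part of the input (Proposition 5.5). This includes the setting in which [1] handles one hyperplane in polynomial time.
3. One of $k$ hyperplanes can always be given up, after moving the others, if reservations grow by the factor $1+\kappa/k$. The constant $\kappa$ is the best possible (Propositions 3.5 and 5.3).
4. Without capacities, the best polynomial approximation ratio is $1+\Theta(1/k)$ unless P = NP. With capacities, the exact problem is W[1]-hard in $k$ (Section VI).

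Three ingredients have earlier sources. Dominating an uncertainty set by a scaled part of it is a standard argument in robust optimization, see [11]. The demand-weighted mixing of two routings is taken from Section V of [1]. Replacing cut positions by fractional masses is familiar from rectangle stabbing [12].

Section II fixes the notation, and Section III bounds the price of moving hyperplanes. The algorithm is given in Section IV and the matching lower bound in Section V. Section VI treats uncapacitated networks and exact algorithms, and Section VII concludes.

## II. NOTATION AND PROBLEM FORMULATIONS

Let $G=(V,\mathcal A)$ be a directed graph. An arc $a$ has a unit cost $w_a\ge0$ and a capacity $c_a\ge 0$, possibly infinite. A commodity $h$ is an ordered pair of nodes, and a traffic matrix $t=(t_h)$ is a nonnegative vector. The traffic demand polytope $D$ is given by linear inequalities or as the convex hull of a list of matrices. All data are rational.

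A direction $\alpha$ is given such that $\alpha\cdot t$ is not constant on $D$. The *level* $s(t)$ is $\alpha\cdot t$, rescaled affinely so that its range on $D$ is $[0,1]$. For $J=[l,r]\subseteq[0,1]$ we write $|J|=r-l$ and $D_J=\{t\in D: s(t)\in J\}$.

A *routing* $x$ consists of one unit flow $x^h$ for each commodity. All paths are allowed.

### A. Two reservation models

We use the two models of [1]. In Robust-Routing-Problem, $x$ *carries $D_J$ within $f$* if
$$\sum_h x^h_a t_h\le f_a\qquad \forall a\in\mathcal A,\ \forall t\in D_J .$$
In No-Sharing-Problem the requirement is
$$\sum_h x^h_a \max_{t\in D_J}t_h\le f_a\qquad \forall a\in\mathcal A .$$
If such a routing exists, we say that $f$ *supports* $J$. Statements that do not name a model hold for both.

### B. Identical-Reservation-Problem with $k$ slabs

A *$k$-solution* consists of *thresholds* $\beta_1\le\dots\le\beta_{k-1}$ in $[0,1]$ and a reservation $f$ that supports every *slab* $[\beta_{i-1},\beta_i]$, where $\beta_0=0$ and $\beta_k=1$. Its cost is $w\cdot f$. It has *capacity factor* $\rho$ if $f\le\rho c$, and it is *feasible* if $f\le c$.

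The infimum of the costs of feasible $k$-solutions is denoted by $w^{(k)}$. Thus an algorithm that exceeds capacities is always compared with an optimum that respects them. Since $k$ routings have to be produced, $k$ is written in unary.

## III. MOVING THE HYPERPLANES

We first extend a routing beyond its own slab.

**Lemma 3.1:** Let $0\le l\le r\le1$, $\rho\ge1$ and $J\subseteq[0,1]\cap[1-\rho(1-l),\rho r]$. For each $t\in D_J$ there is $t'\in D_{[l,r]}$ with $t\le\rho t'$. Hence a routing that carries $D_{[l,r]}$ within $f$ carries $D_J$ within $\rho f$.

*Proof:* Let $t^0,t^1\in D$ have levels $0$ and $1$, and put $s=s(t)$. If $s\in[l,r]$, take $t'=t$. If $s>r$, take $t'=\lambda t+(1-\lambda)t^0$ with $\lambda=r/s$, which has level $r$. If $s<l$, take $t'=\lambda t+(1-\lambda)t^1$ with $\lambda=(1-l)/(1-s)$, which has level $l$. In the last two cases $\lambda\ge1/\rho$, and $t^0,t^1\ge0$. ∎

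**Corollary 3.2:** If $f$ is the reservation of a solution with any number of slabs, then $(1+|J|)f$ supports $J$, for every $J=[l,r]$.

*Proof:* Put $\rho=1+|J|$ and $s=r/\rho$. Then $\rho s=r$ and $1-\rho(1-s)=l$. Since $f$ supports $[s,s]$, Lemma 3.1 applies. ∎

In particular, $k$ slabs of equal width lose at most a factor $1+1/k$ in both capacity and cost.

A better bound is available for an interval that contains only one threshold. Define
$$\varphi(s)=\frac1{(\sqrt s+\sqrt{1-s})^2}=\frac1{1+2\sqrt{s(1-s)}},\qquad \gamma(J)=\int_J\varphi(s)\,ds .$$
The function $\varphi$ is convex and takes values in $[1/2,1]$, so
$$|J|/2\le\gamma(J)\le|J|. \tag{1}$$
The substitution $s=\sin^2\vartheta$ gives
$$\gamma([0,1])=\int_0^{\pi/2}\Big(1-\frac1{(\sin\vartheta+\cos\vartheta)^2}\Big)d\vartheta=\frac\pi2-1=\kappa .$$

**Lemma 3.3:** Let $J=[l,r]$ and $l<\beta<r$. If $f$ supports $[l,\beta]$ and $[\beta,r]$, then $(1+\gamma(J))f$ supports $J$.

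*Proof:* Let $x'$ and $x''$ be the routings of the left and right parts. Put
$$u=\frac{r-\beta}{\beta},\quad v=\frac{\beta-l}{1-\beta},\quad \lambda=\frac v{u+v},\quad\mu=\frac u{u+v},\quad \rho=1+\lambda u=1+\mu v .$$
By Lemma 3.1, $x'$ carries $D_J$ within $(1+u)f$ and $x''$ carries it within $(1+v)f$. We claim that $\rho f$ supports $J$.

For Robust-Routing-Problem use $\lambda x'+\mu x''$. On the left part its load is at most $\lambda f+\mu(1+v)f=\rho f$. On the right part it is at most $\lambda(1+u)f+\mu f=\rho f$.

For No-Sharing-Problem let $d'_h$ and $d''_h$ be the maxima of $t_h$ on the two parts, and let $d_h=\max\{d'_h,d''_h\}$. Commodities with $d_h=0$ can be ignored. Lemma 3.1 gives $d_h\le(1+u)d'_h$ and $d_h\le(1+v)d''_h$. If $d_h=d'_h$, the convexity of $z\mapsto1/z$ yields
$$\lambda d'_h+\mu d''_h\ge\Big(\lambda+\frac\mu{1+v}\Big)d_h\ge\frac{d_h}{\lambda+\mu(1+v)}=\frac{d_h}\rho .$$
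The case $d_h=d''_h$ is symmetric. Hence the routing
$$x^h=\frac{\lambda d'_h x'^h+\mu d''_h x''^h}{\lambda d'_h+\mu d''_h}$$
satisfies $d_hx^h\le\rho(\lambda d'_hx'^h+\mu d''_hx''^h)$. Summing over $h$ proves the claim.

It remains to bound $\rho$. By the Cauchy–Schwarz inequality,
$$\frac1{\rho-1}=\frac1u+\frac1v=\frac r{r-\beta}+\frac{1-l}{\beta-l}-2\ \ge\ \frac{(\sqrt r+\sqrt{1-l})^2}{|J|}-2=\frac{1-|J|+2\sqrt{r(1-l)}}{|J|}.$$
Let $m$ be the midpoint of $J$. Then $r=m+|J|/2$ and $1-l=1-m+|J|/2$, so the same inequality gives $\sqrt{r(1-l)}\ge\sqrt{m(1-m)}+|J|/2$. Therefore $\rho-1\le|J|\varphi(m)$. This is at most $\gamma(J)$ because $\varphi$ is convex. ∎

**Corollary 3.4:** Consider a solution with reservation $f$, and let $\nu(J)$ be the number of its thresholds strictly between the ends of $J$. Then $J$ is supported by
$$\big(1+\min\{|J|,\ \gamma(J)\nu(J)\}\big)f .$$

*Proof:* If $\nu(J)=0$, then $J$ lies in one slab. If $\nu(J)=1$, use Lemma 3.3 and (1). If $\nu(J)\ge2$, the minimum equals $|J|$ by (1), and Corollary 3.2 applies. ∎

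Thus new thresholds should balance the products $\gamma(J)\nu(J)$.

**Proposition 3.5:** Let $k\ge1$. If $f$ is the reservation of a $(k+1)$-solution, then $(1+\kappa/k)f$ is the reservation of a $k$-solution.

*Proof:* Put $b_0=0$. Let $b_i$ be the largest $b\in[b_{i-1},1]$ with $\gamma([b_{i-1},b])\,\nu([b_{i-1},b])\le\kappa/k$. It exists because the product is nondecreasing and left-continuous in $b$. By Corollary 3.4 it suffices to show that $b_k=1$.

Suppose $b_k<1$. Let $\gamma_i=\gamma([b_{i-1},b_i])$, and let $\nu_i$ count the given thresholds in $(b_{i-1},b_i]$. Letting $b$ decrease to $b_i$ shows that $\gamma_i\nu_i\ge\kappa/k$. Hence
$$\sqrt{\kappa k}\le\sum_{i=1}^k\sqrt{\gamma_i\nu_i}\le\sqrt{\gamma([0,b_k])\,k}<\sqrt{\kappa k},$$
a contradiction. ∎

## IV. SWEEP ALGORITHM

The optimal thresholds are unknown, but the bound $\gamma(J)\nu(J)$ is linear in $\nu$. A linear program can therefore supply a fractional substitute for them.

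Let $k\ge2$, $M=100k^2$ and $\sigma=1+2/M$. The *grid* consists of the points $j/M$, $0\le j\le M$, and a *cell* joins two consecutive grid points. For each cell $I$ we compute a rational number $\hat\gamma(I)$ with $\gamma(I)\le\hat\gamma(I)\le\gamma(I)+1/M^2$. We extend $\hat\gamma$ additively to the set $\mathcal J$ of intervals with distinct ends on the grid.

There is a variable $\nu_j\ge0$ for each $0<j<M$. From now on $\nu(J)$ is the sum of these variables over the grid points strictly inside $J$. The other variables are a vector $f$ and, for each $J\in\mathcal J$, a routing $x^J$ and a vector $f^J$.

Minimize:
$$w\cdot f$$
Subject to:
$$\textstyle\sum_j\nu_j\le k-1, \tag{2a}$$
$$x^J\text{ carries }D_J\text{ within }f^J\qquad\forall J\in\mathcal J, \tag{2b}$$
$$f^J\le(1+|J|)f\qquad\forall J\in\mathcal J, \tag{2c}$$
$$f^J\le\sigma\big(1+\hat\gamma(J)\nu(J)\big)c\qquad\forall J\in\mathcal J. \tag{2d}$$

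Constraints (2d) are omitted for arcs of infinite capacity. For No-Sharing-Problem, (2b) is an explicit linear system once the maximal demands have been computed. For Robust-Routing-Problem it is separated by linear optimization over $D_J$, as in [2]. Hence (2) is solvable in polynomial time.

**Lemma 4.1:** If a feasible $k$-solution exists, then (2) is feasible and its optimum is at most $\sigma w^{(k)}$.

*Proof:* Take a feasible $k$-solution with reservation $f^*$. Round its thresholds to the grid, downwards if they are below $1/2$ and upwards otherwise. This preserves their order. A threshold $\beta$ becomes $\beta'$ with $\beta'\le\sigma\beta$ and $1-\beta'\le\sigma(1-\beta)$. By Lemma 3.1, $f=\sigma f^*$ supports all rounded slabs.

Let $\nu_j$ count the rounded thresholds at $j/M$. Corollary 3.4 provides routings for $f^J=(1+\min\{|J|,\gamma(J)\nu(J)\})f$, and all constraints hold. ∎

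The rounding uses a rational parameter $\eta\in[1/2,k]$, which prevents wide slabs. Put
$$\Gamma=\hat\gamma([0,1])+\frac{2k}M,\qquad N=k-1+\eta\Big(1+\frac kM\Big),\qquad\theta=\frac{\Gamma N}{k^2}.$$
We call $J\in\mathcal J$ *light* if $\hat\gamma(J)\,(\nu(J)+\eta|J|)\le\theta$. Every cell is light, since its product is at most $2\eta/M^2$ while $\theta\ge\eta/(2k^2)$.

**Algorithm 1** Sweep($\eta$)

1. Solve (2). Set $b_0=0$ and $i=0$.
2. While $b_i<1$, increase $i$ by one and let $b_i$ be the largest grid point such that $J_i=[b_{i-1},b_i]$ is light.
3. Return the slabs $J_i$, the routings $x^{J_i}$, and the componentwise maximum of the vectors $f^{J_i}$.

**Lemma 4.2:** Algorithm 1 produces at most $k$ slabs.

*Proof:* Otherwise $b_k<1$, and none of the intervals $J_i^+=[b_{i-1},b_i+1/M]$, $1\le i\le k$, is light. No grid point lies strictly inside two of them. Thus $\sum_i(\nu(J_i^+)+\eta|J_i^+|)\le N$. Also $\sum_i\hat\gamma(J_i^+)\le\Gamma$. The Cauchy–Schwarz inequality gives $k\sqrt\theta<\sqrt{\Gamma N}$, contrary to the definition of $\theta$. ∎

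If fewer than $k$ slabs are produced, the unused thresholds are placed at $1$.

**Proposition 4.3:** Suppose that $k\ge2$ and a feasible $k$-solution exists. In polynomial time one can find a $k$-solution with

(a) capacity factor $1+\kappa/k$ and cost at most $(1+3/\sqrt k)\,w^{(k)}$;

and, for any given rational $\varepsilon\in(0,1/2]$, a $k$-solution with

(b) capacity factor $1+(1+\varepsilon)\kappa/k$ and cost at most $\big(1+2/(k\sqrt\varepsilon)\big)w^{(k)}$.

*Proof:* We have $\Gamma\le\kappa+0.03/k$ and $N\le k+\eta-0.99\le2k$. Therefore
$$k^2\theta\le\kappa(k+\eta-0.99)+0.06\le\kappa(k+\eta-\tfrac12)-0.2 .$$
In particular $\theta\le2\kappa/k<1$. By (2d), the output of Algorithm 1 has capacity factor
$$\sigma(1+\theta)\le1+\theta+\frac{0.04}{k^2}\le1+\frac{\kappa(k+\eta-\frac12)}{k^2}.$$

By (1), a light interval satisfies $\eta|J|^2/2\le\theta$, so $|J|\le1.52/\sqrt{\eta k}$. By (2c) and Lemma 4.1, the cost is at most $w^{(k)}$ times
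$$\sigma\big(1+\max_i|J_i|\big)\le1+\frac{1.52}{\sqrt{\eta k}}+\frac{0.04}{k^2}\le1+\frac2{\sqrt{\eta k}} .$$
Take $\eta=1/2$ for (a) and $\eta=1/2+\varepsilon k$ for (b). ∎

## V. MATCHING LOWER BOUND

We build instances from small gadgets, each of which asks for a threshold in a prescribed range of levels.

### A. Windows

A *window* is a tuple $W=(p,p',q',q)$ of rationals with $0<p<p'\le q'<q<1$. Its *span* is the open interval $(p,q)$ and its *core* is $[p',q']$. A window either has a *color* or is *plain*. It is *hit* if a threshold lies in its core, and *missed* if no threshold lies in its span.

A finite family of windows defines the following instance. The arcs in the first three items have pairwise disjoint pairs of end nodes.

- There is an isolated arc with a *clock* commodity from its tail to its head. The clock demand is the level.
- For each window $W$ there are arcs $A_W$ and $B_W$ with capacities
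$$c_{A_W}=\frac{1-p}{p'-p},\qquad c_{B_W}=\frac q{q-q'} .$$
Each has a *background* commodity from its tail to its head. The *size* of $W$ is $c_{A_W}+c_{B_W}$.
- For each color $j$ there is an arc $E_j$ of unit cost $1$.
- Each window $W$ has a *probe* commodity with a new source and a new sink. Arcs lead from the source to the tails of $A_W$ and $B_W$, and from their heads to the sink. If $W$ has color $j$, then $E_j$ is attached in the same way.

All other costs are zero and all other capacities are infinite. The graph is acyclic, and every commodity has at most three paths.

Every probe has demand $1$ at every vertex of $D$. Two vertices have levels $0$ and $1$ and no background demand. Each window adds two more vertices. The first has level $p$, and its only background demand is $c_{A_W}$ on $A_W$. The second has level $q$, and its only background demand is $c_{B_W}$ on $B_W$. These points are affinely independent, so $D$ is a simplex.

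**Lemma 5.1:** (a) Every solution has $f_{A_W}\ge c_{A_W}$ and $f_{B_W}\ge c_{B_W}$. If $W$ is missed and has color $j$, then
$$(f_{A_W}-c_{A_W})+(f_{B_W}-c_{B_W})+f_{E_j}\ge1. \tag{3}$$
For a missed plain window, (3) holds without the term $f_{E_j}$.

(b) Suppose that given thresholds hit all plain windows, and that any two unhit windows of one color have a threshold between their cores. Then these thresholds admit a solution with $f=c$ on all arcs $A_W,B_W$, in which $f_{E_j}=1$ if color $j$ has an unhit window and $f_{E_j}=0$ otherwise.

*Proof:* (a) Each background commodity has a single path, and its demand reaches the capacity of that path. If $W$ is missed, one slab contains both vertices added by $W$. Let $y_A,y_B,y_E$ be the fractions of the probe on its paths in that slab, with $y_E=0$ for a plain window. Then $f_{A_W}\ge c_{A_W}+y_A$, $f_{B_W}\ge c_{B_W}+y_B$ and $f_{E_j}\ge y_E$. The fractions sum to $1$.

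(b) At level $s$ the background demand on $B_W$ is at most $c_{B_W}s/q$, and that on $A_W$ is at most $c_{A_W}(1-s)/(1-p)$. Indeed, these linear inequalities hold at all vertices. So $B_W$ has a spare unit at levels $s\le q'$, and $A_W$ has one at levels $s\ge p'$.

In a slab $[l,r]$, send the probe through $B_W$ if $r\le q'$, and otherwise through $A_W$ if $l\ge p'$. In the remaining case the core lies in $(l,r)$. Then $W$ is unhit, so it has a color $j$, and we use $E_j$. By assumption, at most one probe uses $E_j$ in each slab. Every arc carries at most one nonconstant demand, so the loads are the same in both models. ∎

### B. Packing windows

A short window of size $T$ near level $s$ needs a span of length about $1/(T\varphi(s))$. This is how $\kappa$ enters the lower bound.

**Lemma 5.2:** For every $\varepsilon\in(0,\kappa)$ there are a rational $\zeta\in(0,1)$ and an integer $T_0$ with the following property. For each integer $T\ge T_0$ one can construct, in time polynomial in $T$, between $(\kappa-\varepsilon)T$ and $T$ windows of size at most $T$ whose spans are pairwise disjoint and lie in $(\zeta,1)$.

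*Proof:* For points $0<s_0<\dots<s_L<1$ and numbers $\lambda_i\in(0,1)$ put
$$g_i=\frac{1-s_{i-1}}{1-\lambda_i}+\frac{s_i}{\lambda_i}.$$
The minimum of $g_i$ over $\lambda_i$ is $(\sqrt{1-s_{i-1}}+\sqrt{s_i})^2\ge1$. With these minima, the sum $\sum_i(s_i-s_{i-1})/g_i$ tends to $\int_0^1\varphi=\kappa$ as $s_0\to0$, $s_L\to1$ and the mesh tends to zero. We can therefore fix rational $s_i$ and $\lambda_i$, depending only on $\varepsilon$, for which the sum is at least $\kappa-\varepsilon/2$. Put $\zeta=s_0$.

Place $\lfloor T(s_i-s_{i-1})/g_i\rfloor$ consecutive spans of length $g_i/T$ in $[s_{i-1},s_i]$. Give a span $(p,q)$ the one-point core $p'=q'=q-\lambda_i(q-p)$. Its size is
$$\frac T{g_i}\Big(\frac{1-p}{1-\lambda_i}+\frac q{\lambda_i}\Big)\le T .$$
The number of windows is at most $T$ and at least $(\kappa-\varepsilon/2)T-L$. Take $T_0=\lceil2L/\varepsilon\rceil$. ∎

This already shows that Proposition 3.5 is asymptotically tight.

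**Proposition 5.3:** For every $\varepsilon\in(0,\kappa)$ and all sufficiently large $k$, some instance has a feasible $(k+1)$-solution but no $k$-solution with capacity factor $1+(\kappa-\varepsilon)/k$.

*Proof:* Apply Lemma 5.2 with $\varepsilon/2$ and $T=\lceil k/(\kappa-\varepsilon/2)\rceil$. Keep $k$ of the windows and make them plain. One threshold in each core gives a feasible $(k+1)$-solution by Lemma 5.1(b).

Any $k-1$ thresholds miss a window. By Lemma 5.1(a), the capacity factor is then at least $1+1/T$. This exceeds $1+(\kappa-\varepsilon)/k$ for large $k$. ∎

### C. The reduction

In Hitting Set we are given nonempty sets $X_1,\dots,X_m$ and seek a smallest set that meets all of them. Let $\tau$ be its size. The problem is equivalent to Set Cover, and it is NP-hard to approximate within any constant factor [13].

Let $n=|X_1|+\dots+|X_m|$. Divide the positions $1,\dots,n$ into consecutive *groups*, one for each set, and color the positions of a group with the elements of its set. For a rational $\zeta\in(0,1)$ put $\omega=\zeta/(8n+3)$ and
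$$\begin{aligned}K_i&=\omega\,(8i-3,\ 8i-2,\ 8i+2,\ 8i+3),\\ L_i&=\omega\,(8i+1,\ 8i+2,\ 8i+6,\ 8i+7),\\ S_i&=\omega\,(8i+3,\ 8i+4,\ 8i+4,\ 8i+5).\end{aligned}$$
The *chain* contains $K_i$, with the color of position $i$, for every $i$. For each $i<n$ it also contains one plain window. This is the *link* $L_i$ if $i$ and $i+1$ are in the same group, and the *separator* $S_i$ otherwise.

All spans lie in $(0,\zeta)$ and all sizes are at most $2/\omega$. The spans of the $K_i$ are pairwise disjoint, and so are those of the plain windows. Among the colored spans, the span of $L_i$ meets only those of $K_i$ and $K_{i+1}$, and the span of a separator meets none.

**Lemma 5.4:** For any hitting set $Y$ there are $n-1$ thresholds that satisfy the assumptions of Lemma 5.1(b) for the chain and leave unhit only windows with colors in $Y$.

*Proof:* In each group choose a position $i^*$ whose color is in $Y$. For a link $L_i$ of this group, put a threshold at $(8i+2)\omega$ if $i<i^*$, and at $(8i+6)\omega$ otherwise. The first choice hits $L_i$ and $K_i$, and the second hits $L_i$ and $K_{i+1}$. Put one threshold in the core of each separator. Only the windows $K_{i^*}$ remain unhit, and there is a separator between any two of them. ∎

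**Proposition 5.5:** Fix $\varepsilon\in(0,\kappa)$ and $C\ge1$, and let $k$ be part of the input. Unless P = NP, no polynomial algorithm finds, for every feasible instance, a $k$-solution with capacity factor $1+(\kappa-\varepsilon)/k$ and cost at most $Cw^{(k)}$.

This holds in each model even if $D$ is a simplex given by its vertices, the level is the demand of one commodity, the graph is acyclic, all costs are $0$ or $1$, and every commodity has at most three paths.

*Proof:* Take $\zeta$ and $T_0$ from Lemma 5.2 and build the chain of a Hitting Set instance. Let $T=\max\{T_0,\lceil4/\omega\rceil\}$, and add the windows of Lemma 5.2 as plain windows. All windows have size at most $T$, and colored windows have size at most $T/2$. Let $k-1$ be the total number of plain windows. Since $T=O(n)$, the construction takes polynomial time.

Use the thresholds of Lemma 5.4 together with one threshold in the core of each added window. By Lemma 5.1(b), the instance is feasible and $w^{(k)}\le\tau$.

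Now consider any $k$-solution with capacity factor $1+\delta$, where $\delta=(\kappa-\varepsilon)/k$. We have $\delta T<1$, because $k>(\kappa-\varepsilon)T$. By Lemma 5.1(a), no plain window is missed. There are $k-1$ plain windows with disjoint spans, so each of these spans contains exactly one threshold and there are no other thresholds.

A group has one link fewer than it has positions. Only thresholds in the spans of its links can lie in its colored spans. Hence each group has a missed colored window. For its color $j$, inequality (3) gives
$$f_{E_j}\ge1-\delta T/2>1/2 .$$
Thus $\{j: f_{E_j}>1/2\}$ is a hitting set of size at most $2\,w\cdot f$. The supposed algorithm would approximate Hitting Set within the factor $2C$. ∎

A feasible solution of these instances is easy to write down, by taking all elements as $Y$. The difficulty lies in finding a cheap reservation common to all slabs.

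## VI. UNCAPACITATED NETWORKS AND EXACT ALGORITHMS

### A. Uncapacitated networks

If all capacities are infinite, equal slabs with an optimal reservation give a $(1+1/k)$-approximation by Corollary 3.2. The order of this error cannot be improved.

**Proposition 6.1:** There is $\varepsilon_0>0$ such that, with $k$ part of the input, it is NP-hard to find a $k$-solution of cost at most $(1+\varepsilon_0/k)w^{(k)}$. This holds even if all capacities are infinite and $D$ is a simplex given by its vertices.

*Proof:* For some $\varepsilon_1>0$, Vertex Cover in graphs of maximum degree three is NP-hard to approximate within $1+\varepsilon_1$ [14]. Regard the $m$ edges of such a graph as a Hitting Set instance. Then $n=2m$ and $n/6\le\tau\le n$.

Build the instance of the chain alone, with $\zeta=1/2$ and $k=n$. Remove the capacity constraints, keeping the numbers $c_{A_W},c_{B_W}$ in the definition of $D$, and give the arcs $A_W,B_W$ unit cost $1$. The sum $Q$ of all window sizes is at most $(2n-1)\cdot2/\omega\le64n^2$. Lemmas 5.4 and 5.1(b) give $w^{(k)}\le Q+\tau$.

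Consider any $k$-solution. Let $Y$ be the set of colors that have a missed window, and let $z$ be the number of missed plain windows. Apply Lemma 5.1(a) to these plain windows and to one missed window of each color in $Y$. It follows that the cost is at least $Q+|Y|+z$.

Call a *region* either the span of a separator or the union of the three spans that belong to one edge. There are $2m-1=k-1$ disjoint regions, and each contains the span of one plain window. So at most $z$ regions contain no threshold. As there are $k-1$ thresholds, at most $z$ regions contain two or more.

An edge not covered by $Y$ has a threshold in each of its two colored spans. There are therefore at most $z$ such edges. Adding one end of each to $Y$ gives a vertex cover of size at most $w\cdot f-Q$.

If the cost is at most $(1+\varepsilon_0/k)(Q+\tau)$, this cover has size at most $\tau+65\varepsilon_0n\le(1+390\varepsilon_0)\tau$. Take $\varepsilon_0=\varepsilon_1/390$. ∎

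### B. Exact algorithms

Consider No-Sharing-Problem when $D$ is the convex hull of $R$ matrices. The method of Section V of [1] extends to $k$ slabs as follows. The maximum of $t_h$ at level $s$ is concave in $s$, and it is affine between consecutive levels of the given matrices. Assign each threshold to one of the intervals between these levels. The maximal demands of all slabs then become affine in the thresholds, and the problem becomes a linear program in the thresholds and the absolute flows. So at most $R^{k-1}$ linear programs suffice.

The exponent has to be linear in $k$, under a standard hypothesis.

**Proposition 6.2:** With capacities, deciding whether $w^{(k)}$ is at most a given integer is W[1]-hard with parameter $k$, even if $D$ is a simplex given by its vertices. Under the Exponential Time Hypothesis it cannot be done in time $g(k)P^{o(k)}$ for any computable function $g$, where $P$ is the input size.

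*Proof:* In Multicolored Clique, the vertices $1,\dots,n$ of a graph with $m$ edges are divided into $\ell$ consecutive nonempty independent classes, and we ask for a clique of size $\ell$. This problem is W[1]-hard in $\ell$, and under the hypothesis it has no $g(\ell)n^{o(\ell)}$ algorithm [15, Chs. 13–14].

Use the windows of Section V-C with $\zeta=1/2$. Each edge $\{i,i'\}$ gets its own color, carried by one copy of $K_i$ and one copy of $K_{i'}$. Add the plain separator $S_i$ whenever $i$ and $i+1$ are in different classes. Put $k=2\ell$, so there are $2\ell-1$ thresholds.

If a clique exists, hit the $\ell-1$ separators and the windows of its $\ell$ vertices. The two windows of any color have a separator between them. Lemma 5.1(b) gives $w^{(k)}\le m-\binom\ell2$.

Conversely, a feasible solution misses no separator. Its other $\ell$ thresholds lie in the spans $K_i$ of at most $\ell$ vertices, which form a set $U$. By (3), each edge not contained in $U$ contributes at least $1$ to the cost. If there is no clique of size $\ell$, then $w^{(k)}\ge m-\binom\ell2+1$. ∎

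## VII. CONCLUSIONS

Unless P = NP, the polynomial algorithm of [1] has no exact extension that is polynomial in the number of parallel hyperplanes. To first order in $1/k$, a relative capacity excess of $(\pi/2-1)/k$ is both necessary and sufficient for approximating the cost within a constant factor in polynomial time. The same quantity is the worst-case price of giving up one of $k$ hyperplanes.

Two questions remain. For uncapacitated networks we have found the order of the best approximation error but not its constant. Also, our lower bounds use directed networks and specially built polytopes, so a smaller threshold may hold for undirected networks or for the Hose model.
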